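# CSG with constant step size: A worst-case curse of dimensionality in the number of design variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A main attraction of the continuous stochastic gradient method (CSG) is that it can be run with a constant step size. We show how slow the original method, with exact integration weights, can then be. We consider $D\ge2$ design variables, $d$ parameters and an integrand with jointly Lipschitz continuous gradient. For every small $\varepsilon$ and every step size above a constant multiple of $\varepsilon^d$, we construct a problem with a linear objective on which, with probability at least $9/10$, the first $\Omega(\varepsilon^{-(D+d-1)})$ iterates all have error $\varepsilon$. Its integrand is nonconvex, and its parameter set is a perforated cube that depends on $\varepsilon$. For step sizes at most one, the exponent is optimal up to an additive one. For composite objectives and step sizes below a constant, we obtain the exact exponent $D+d$. The threshold $\varepsilon^d$ is sharp, since a small multiple of it gives $O(\varepsilon^{-(d+2)})$ iterations for every $D$. Finally, for step sizes between $CD^{-1/2}$ and $1$, we give a convex quadratic problem with condition number one, parameterized over an interval, on which CSG needs $e^{cD}$ iterations to halve the initial error.

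**Keywords** Stochastic gradient method · Infinitely many state problems · Lower complexity bounds · Curse of dimensionality

## 1 Introduction and problem statement

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_\rho(v)$ is the open ball of radius $\rho$ around $v$, and $|V|$ is the Lebesgue measure of $V$. The entries of a vector $u$ are written $u^{(i)}$.

We study the number of state problems that the CSG method of Pflug et al. (2020) has to solve when it is applied to

$$\min_{u\in U}F(u),\qquad F(u)=\int_V f(u,v)\,d\mu(v). \tag{1.1}$$

Here $u\in\mathbb R^D$ is the design and $v\in\mathbb R^d$ indexes the states. In structural optimization, $d$ is often small, while $D$ is the number of finite elements. It therefore matters whether the speed of the method depends on $D$.

Pflug et al. (2020, Theorems 19 and 20) prove convergence for diminishing step sizes. For step sizes bounded away from zero, they show that the limit is stationary if the iterates converge (their Theorem 21). They leave convergence rates for convex functions as an open question. Grieshammer et al. (2024a) establish convergence theory for constant step sizes, without a rate. On heuristic and numerical grounds, Grieshammer et al. (2024b, Section 4) propose a rate for constant steps and empirical weights whose exponent involves only the parameter dimension.

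The closest quantitative result is due to Geiersbach et al. (2026). They modify CSG so that its search direction is unbiased. For strongly convex problems in Hilbert spaces, they obtain the rate $n^{-1/d}$ with small constant steps and $n^{-1/2-1/d}$ with harmonic steps. Their matching lower bound comes from numerical integration and does not grow with $D$. For the classical stochastic gradient method, algorithm-specific lower bounds were given by Drori and Shamir (2020). We know of no earlier lower bound for CSG that grows with the design dimension.

We prove that constant-step CSG has no worst-case rate independent of $D$.

- With a step size between $C\varepsilon^d$ and $1$, the worst-case number of iterations for accuracy $\varepsilon$ lies between $c\varepsilon^{-(D+d-1)}$ and $C\varepsilon^{-(D+d)}$. This is almost the cost of evaluating $f$ on a full $\varepsilon$-grid of $U\times V$. The lower bound holds for a linear $F$, with nonconvex $f(\cdot,v)$ and a perforated set $V$ (Theorem 11 and Corollary 12).
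- For composite objectives, and step sizes between $C\varepsilon^d$ and a small constant, the worst case is exactly of order $\varepsilon^{-(D+d)}$ (Theorem 13).
- Exponential dependence on $D$ also occurs for $V=(0,1)$ and convex quadratic $f(\cdot,v)$, with step sizes between $CD^{-1/2}$ and $1$ (Theorem 16).

All results concern the exact weights and the product norm of the original method. The hard problems depend on the step size and on $\varepsilon$ or $D$. They do not contradict asymptotic statements about a single fixed problem.

Two known ideas enter the main construction. One is the flashing ratchet of statistical physics, in which switching between two periodic potentials produces directed motion (see Reimann 2002). The other is the use of long paths in lower bounds for local minimization (Vavasis 1993). The new point is that the CSG weights perform the switching themselves.

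Section 2 recalls the method and gives two elementary upper bounds for comparison. Section 3 proves the main lower bound, Section 4 treats the convex example, and Section 5 concludes.

### 1.1 Formal statement of the problem

**Assumption 1 (Problem class)** *We have $U=[0,1]^D$. The set $V\subset(0,1)^d$ is open with $|V|\ge1/2$, and $\mu$ is the uniform distribution on $V$. The function $f$ is bounded, measurable and differentiable in $u$, and $g:=\nabla_uf$ satisfies*

$$\|g(u,v)\|\le1,\qquad \|g(u,v)-g(u',v')\|\le\|u-u'\|+\|v-v'\|.$$

*The initial design satisfies $F(u_1)-\min_UF\le1$.*

Dividing $f$ by $|V|$ turns (1.1) into problem (1.2) of Pflug et al. (2020). The sets $V$ constructed below satisfy the boundary regularity condition of that paper (its Assumption 5). In Section 3, the constant in that condition depends on $\varepsilon$.

**Definition 2 (Stationarity and complexity)** With $\mathcal P_U$ the orthogonal projection onto $U$, let

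$$\chi(u):=\|\mathcal P_U(u-\nabla F(u))-u\|.$$

For fixed $D$ and $d$, let $N(\varepsilon,\tau)$ be the least $N$ such that CSG with constant step size $\tau$ achieves $\mathbb E[\min_{n\le N}\chi(u_n)]\le\varepsilon$ on every problem satisfying Assumption 1.

## 2 Continuous stochastic gradient method

### 2.1 The CSG algorithm

**Algorithm 1 (CSG)** Given $u_1\in U$, repeat for $n=1,2,\dots$:

1. Draw $\omega_n\sim\mu$ independently of the past and evaluate $g(u_n,\omega_n)$.
2. For $v\in V$, put $Z_n(v):=\min_{k\le n}(\|u_n-u_k\|+\|v-\omega_k\|)$, and let $k_n(v)$ be the smallest minimizing index.
3. Put $\alpha_k^n:=\mu\{v:k_n(v)=k\}$ and $\hat G_n:=\sum_{k\le n}\alpha_k^ng(u_k,\omega_k)$.
4. Set $u_{n+1}:=\mathcal P_U(u_n-\tau_n\hat G_n)$.

In iteration $n$, we say that sample $k$ *serves* $v$ if $k_n(v)=k$, and we call $\|u_n-u_k\|$ its *offset*. For real $m>0$, the *last $m$ samples* are those with index in $[n-m,n]$. Assumption 1 gives

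$$\|\hat G_n-\nabla F(u_n)\|\le z_n:=\int_VZ_n\,d\mu. \tag{2.1}$$

We will use the inequality of McDiarmid (1989). Suppose a function of $k$ independent variables changes by at most $\Delta$ when one variable is altered. Then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(k\Delta^2))$.

### 2.2 Two upper bounds

The first bound below adapts the window argument of Pflug et al. (2020, Lemma 13). The second uses the packing argument of Kulkarni and Posner (1995).

**Proposition 3 (Upper bounds)** *Let Assumption 1 hold, $D\ge2$ and $\tau_n\equiv\tau\le1$. Then*

$$\frac1N\sum_{n\le N}\mathbb E[\chi(u_n)^2]\le C_d\Big(\frac1{\tau N}+\tau^{2/d}\Big), \tag{2.2}$$

$$\frac1N\sum_{n\le N}\mathbb E[\chi(u_n)^2]\le \frac8{\tau N}+C_{D,d}\,N^{-2/(D+d)}. \tag{2.3}$$

*Proof* Put $\Delta_n:=(u_n-u_{n+1})/\tau$. The projection inequality gives $\hat G_n\cdot\Delta_n\ge\|\Delta_n\|^2$. By the descent lemma and (2.1),

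$$F(u_{n+1})-F(u_n)\le-\tfrac\tau2\|\Delta_n\|^2+\tau z_n\|\Delta_n\|\le-\tfrac\tau4\|\Delta_n\|^2+\tau z_n^2.$$

The map $t\mapsto\|\mathcal P_U(u-tG)-u\|/t$ is nonincreasing (Calamai and Moré 1987, Lemma 2.2), so $\chi(u_n)\le\|\Delta_n\|+z_n$. Summing over $n\le N$ yields

$$\sum\|\Delta_n\|^2\le\frac4\tau+4\sum z_n^2,\qquad \sum\chi(u_n)^2\le\frac8\tau+10\sum z_n^2. \tag{2.4}$$

For (2.2), let $\bar\zeta_n$ be the $\mu$-average of the distance to the last $1/(4\tau)$ samples. The offset of each of these samples is at most $\tau\sum_{n-1/(4\tau)\le k<n}\|\Delta_k\|$. The Cauchy–Schwarz inequality gives $\sum z_n^2\le\frac18\sum\|\Delta_n\|^2+2\sum\bar\zeta_n^2$. With (2.4), we obtain

$$\sum z_n^2\le1/\tau+4\sum\bar\zeta_n^2.$$

For $n\le1/(4\tau)$ we use $\bar\zeta_n^2\le d$. It remains to show that $M$ independent samples give $\|\bar\zeta\|_{L^2}\le C_dM^{-1/d}$.

Let $d\ge2$. For $\rho\le\sqrt d$, divide the unit cube into at most $C_d\rho^{-d}$ cubes of diameter at most $\rho$, with masses $\pi_i$. The total mass of the unsampled cubes has $L^2$ norm at most $\sum_i\pi_ie^{-M\pi_i/2}\le C_d\rho^{-d}/M$. Hence

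$$\|\bar\zeta\|_{L^2}\le\int_0^{\sqrt d}\min\{1,C_d\rho^{-d}/M\}\,d\rho\le C_dM^{-1/d}.$$

For $d=1$, the samples cut $(0,1)$ into intervals. Let $I(t)$ be the one containing $t$. Then $\bar\zeta\le\int_0^1\mu(I(t))\,dt$ and $\mathbb P(\mu(I(t))>s)\le2e^{-Ms/2}$, which gives the claim.

For (2.3), put $\rho_n:=\min_{k<n}(\|u_n-u_k\|+\|\omega_n-\omega_k\|)$ for $n\ge2$. Since $u_n$ is determined before $\omega_n$ is drawn, Jensen's inequality gives $\mathbb E[z_n^2]\le\mathbb E[\rho_n^2]$. The points $(u_n,\omega_n)$ with $\rho_n>\rho$ are $\rho$-separated, so there are at most $C_{D,d}\rho^{-(D+d)}$ of them. As $D+d\ge3$, this implies $\sum\rho_n^2\le C_{D,d}N^{1-2/(D+d)}$. Now apply (2.4). □

## 3 Complexity analysis

The parameter set will contain many small islands. An island without a sample of small offset is typically served by its surroundings, so CSG overlooks it. One family of islands is overlooked at every speed that occurs, and this hides the descent direction. Another family is overlooked only when the design moves quickly. CSG therefore alternates between two potentials, which we arrange so that it always runs downhill along a track filling the design space. The design never returns, so the samples never accumulate.

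Fix $D\ge2$, $d\ge1$ and $\gamma\ge1$. In the construction and the proofs, $c$, $C$ and $O(\cdot)$ depend only on these three numbers. We first choose a large power of two $r$, depending on $D,d,\gamma$, and then let $\varepsilon$ be small. Constants $c_r,C_r$ may also depend on $r$.

### 3.1 Definitions and preliminary results

Put $a:=1/(20\sqrt d)$, $q_0:=1/r$, and for $j\ge1$ put $r_j:=2^jr$ and $q_j:=r_j^{-4d}$. Let $h$ be the smallest power of two with

$$a\,q_1h/48\ge\varepsilon. \tag{3.1}$$

Thus $\varepsilon\le h\le C_r\varepsilon$. Set $h_0=h_1:=h$ and $h_{j+1}:=r_jh_j$ for $j\ge1$. Let $J$ be the largest index with $h_J\le2^{-J-1}$. For small $\varepsilon$ we have $J\ge2$, and maximality gives $h_J\ge r_J^{-2}$. We also use

$$\delta:=\frac{ah}{20},\qquad \ell:=r^{4d+2}h,\qquad K:=\sqrt r\,h^{-d},\qquad b:=\frac a{80\gamma},\qquad n_j:=r_jh_j^{-d}\quad(1\le j\le J).$$

The $n_j$ are decreasing powers of two, and $n_1=2\sqrt r\,K$.

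**Definition 4 (Parameter set)** For $0\le j\le J$, tile the slab $[2^{-j-1},2^{-j}]\times[0,1]^{d-1}$ with cubes of side $h_j$, the *cells* of level $j$. The *hole* of such a cell is the concentric closed cube of side $ah_j$. Its *island* is the concentric open cube of volume $q_jh_j^d$. The *bulk* $\Omega$ is $(0,1)^d$ without the holes. With $L_j$ the union of the islands of level $j$, put

$$V:=\Omega\cup L_0\cup\dots\cup L_J.$$

We have $|V|\ge1-a^d\ge1/2$. For large $r$, an island of level $j$ has diameter at most $ah_j/20$. Its distance to the rest of $V$ is at least $ah_j/3$, and its distance to the complement of its cell is at least $h_j/3$.

One island of level $j$ has mass $\iota_j:=q_jh_j^d/|V|$, and $p_j:=\mu(L_j)=2^{-j-1}q_j/|V|$. For $j\ge1$ put $\varepsilon_j:=h_jp_j$, so that

$$\varepsilon_{j+1}/\varepsilon_j=2^{-4d-1}r_j. \tag{3.2}$$

**Lemma 5 (Mass of balls)**

*(a) If $v\in\Omega$ and $0<\rho\le\sqrt d$, then $\mu(B_\rho(v))\ge c\rho^d$.*

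*(b) If $v'$ lies in an island $I$ and $v\in V\setminus I$, then $\mu(B_{\|v-v'\|/2}(v))\ge c\|v-v'\|^d$.*

*Proof* (a) Suppose that $B_{\rho/2}(v)$ meets the hole of a cell of diameter larger than $\rho/2$. Then it contains a boundary point of that hole. The ball of radius $\rho/(8\sqrt d)$ around this point lies in the cell and in $B_\rho(v)$. At least half of it lies outside the convex hole.

Otherwise, every cell whose hole meets $B_{\rho/2}(v)$ lies in $B_\rho(v)$. Each cell contains more bulk than hole, so $2|\Omega\cap B_\rho(v)|\ge|B_{\rho/2}(v)\cap(0,1)^d|\ge c\rho^d$.

(b) For $v\in\Omega$, use (a). If $v\in L_i$, then $\|v-v'\|\ge h_i/3$, and there is a bulk point within $h_i/20$ of $v$. Apply (a) at that point with radius $\|v-v'\|/4$. □

We write $u=(x,y)$ with $y=u^{(D)}$, and put $X:=x/\ell$.

**Definition 6 (Track and potentials)** Traverse all integer points of $[1,\ell^{-1}-1]^{D-1}$ by a self-avoiding lattice path. Round each corner, within distance $1/10$ of its vertex, by a congruent copy of one fixed smooth arc. This gives a unit-speed curve $\Gamma:[0,S]\to\mathbb R^{D-1}$ with $c\le S\ell^{D-1}\le C$.

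The derivatives of $\Gamma$ are bounded independently of $\ell$, and $\|\Gamma(s)-\Gamma(s')\|\ge c\min\{1,|s-s'|\}$. Hence, for a constant $\rho_0\le1/10$, the tube

$$\mathcal T:=\{\Gamma(s)+Y:\ 0<s<S,\ Y\perp\Gamma'(s),\ \|Y\|<\rho_0\}$$

has smooth coordinates $s(X)$, $Y(X)$ whose first and second derivatives are bounded by $C$. On $\mathcal T$,

$$\|Y\|=\operatorname{dist}(X,\Gamma),\qquad \nabla\tfrac12\|Y\|^2=Y,\qquad \nabla s=\frac{\Gamma'(s)}{1-Y\cdot\Gamma''(s)}.$$

Let $\theta$ be a cutoff with compact support in $\mathcal T$ and $C^2$ norm at most $C$ that equals one on $\mathcal T':=\{1<s<S-1,\ \|Y\|<\rho_0/2\}$.

Choose smooth $8$-periodic functions $w,\psi_{\rm f},\psi_{\rm s}$, with $C^1$ norms bounded independently of $r$, as follows.

- The target speed $w$ takes values in $[1/r,1]$. It equals $1$ on $[0,3]$ and $1/r$ on $[4,7]$.
- Modulo $8$, $\psi_{\rm f}$ is supported in $[1,2]$ and $\psi_{\rm s}$ in $[5,6]$.
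- All three functions have the same mean.

Define, with value zero outside $\mathcal T$,

$$H_0:=-\theta\int_0^{s}(\psi_{\rm f}-\psi_{\rm s}),\qquad H_1:=\theta\Big(\tfrac12\|Y\|^2-\int_0^{s}(w-\psi_{\rm f})\Big).$$

The two primitives are periodic, so $H_0$ and $H_1$ have $C^2$ norms at most $C$. On $\mathcal T'$ we have, for every $\beta\in\mathbb R$,

$$-(1-\beta)\nabla H_0-\nabla H_1=\big(w-\beta\psi_{\rm f}-(1-\beta)\psi_{\rm s}\big)\nabla s-Y. \tag{3.3}$$

The bracket equals $w>0$ if $\beta=0$ on the fast stretches and $\beta=1$ on the slow ones.

**Definition 7 (Integrand)** Put

$$\xi_j:=1-\frac{\mathbf 1_{L_j}}{p_j}\quad(j=0,1),\qquad \xi:=\frac a6\sum_{j=1}^Jh_j(p_j-\mathbf 1_{L_j}).$$

For $\tau>0$, let

$$f(u,v):=\frac{h\ell}{K\tau}\big(\xi_0(v)H_0(X)+\xi_1(v)H_1(X)\big)+y\,(\xi(v)-\varepsilon), \tag{3.4}$$

and start at $u_1:=(\ell\,\Gamma(13/2),0)$.

**Lemma 8 (Admissibility)** *We have $F(u)=-\varepsilon y$. If $\tau\ge C_rh^d$, then Assumption 1 holds.*

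*Proof* The functions $\xi_0,\xi_1,\xi$ have mean zero, which gives the formula for $F$. By the separation of the islands, $\xi$ is $\frac12$-Lipschitz on $V$, and $\xi_0,\xi_1$ are $C_r/h$-Lipschitz. Also $|\xi-\varepsilon|\le\frac12$ and $|\xi_0|,|\xi_1|\le C_r$. The supremum of $\|\nabla_xf\|$ and the Lipschitz constants of $\nabla_x f$ in $x$ and in $v$ are at most $C_r/(K\tau)$. This is at most $\frac12$ under the stated condition. □

### 3.2 Error in the integration weights

Let $W_n^j:=\sum_{k\le n}\alpha_k^n\mathbf 1_{L_j}(\omega_k)$ be the weight given to level $j$. We want to maintain the inequality

$$\sum_{j=1}^Jh_j(p_j-W_n^j)\ge\varepsilon_1/2. \tag{3.5}$$

Since $p_1\ge q_1/4$, (3.1) and (3.5) imply

$$\sum_{k\le n}\alpha_k^n\,\xi(\omega_k)\ge\varepsilon. \tag{3.6}$$

The last entry of $\hat G_n$ is then nonnegative, so $y_n=0$ implies $y_{n+1}=0$.

The events in the next two lemmas depend only on the samples, and their conclusions hold for all designs with the stated properties. The dependence of the iterates on the samples therefore causes no difficulty. The coarse levels $j\ge2$ are needed only in the first lemma.

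**Lemma 9 (Initial phase)** *With probability at least $0.95$, the following holds for all $n<n_1$. If $u_1,\dots,u_n$ have mutual distances at most $\delta$, then (3.5) holds and*

$$\sum_{k\le n}W_k^1\le r^{1/4}n_1p_1. \tag{3.7}$$

*Proof* Write $I(\omega)$ for the island containing $\omega$. For $m\in\{1,2,4,\dots\}$, put

$$Q_j(m):=\sum_{k<2m,\ \omega_k\in L_j}\mu\big\{v\notin I(\omega_k):\ \omega_l\notin B_{\|v-\omega_k\|/2}(v)\text{ for all }l\le m,\ l\ne k\big\}.$$

Let $m\le n<2m$. If an island sample $k$ serves $v\notin I(\omega_k)$, then $\|v-\omega_k\|\ge2\delta$. Thus $\|v-\omega_l\|\ge\|v-\omega_k\|-\delta\ge\|v-\omega_k\|/2$ for all $l\le n$. It follows that

$$W_n^j\le\min\big\{p_j,\ \iota_j\,\#\{k\le n:\omega_k\in L_j\}\big\}+Q_j(m). \tag{3.8}$$

By Lemma 5(b),

$$\mathbb E[Q_j(m)]\le4mp_j\int_{ah_j/3\le\|z\|\le\sqrt d}e^{-c(m-1)\|z\|^d}dz\le Cp_je^{-cmh_j^d}. \tag{3.9}$$

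Fix $2\le j\le J$. For $n_j\le n<n_{j-1}$, (3.8) bounds the left side of (3.5) from below by $\varepsilon_j-E_j$, where

$$E_j:=h_j\iota_j\,\#\{k<n_{j-1}:\omega_k\in L_j\}+\sum_{n_j\le m<n_{j-1}}\ \sum_{i=1}^Jh_iQ_i(m).$$

Here $m$ runs through at most $C\log r_j$ powers of two. The first term has mean at most $\varepsilon_j\iota_jn_{j-1}\le2\varepsilon_jr_j^{-2}$.

For each $m$, the terms with $i<j$ have total mean at most $C\varepsilon_j/r_j$, by (3.2) and (3.9). For $i\ge j$, the ratios $h_i/h_j$ are distinct positive integers. Moreover, $\varepsilon_i\le\varepsilon_jh_i/h_j$ and $mh_i^d\ge r_jh_i/h_j$. These terms therefore have total mean at most $C\varepsilon_j\sum_{k\ge1}ke^{-cr_jk}\le C\varepsilon_j/r_j$. Markov's inequality gives

$$\mathbb P(E_j>\varepsilon_j/2)\le C(\log r_j)/r_j.$$

Now let $n<n_J$. Since $n_J\le r_J^{1+2d}$, the probability that $L_J$ is sampled before time $n_J$ is at most $n_Jp_J\le1/r_J$. If it is not sampled, the left side of (3.5) is at least

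$$\varepsilon_J-\sum_{m<n_J}\ \sum_{1\le i<J}h_iQ_i(m).$$

The double sum has mean at most $C\varepsilon_J(\log r_J)/r_J$, and we apply Markov's inequality again.

Since $\varepsilon_j\ge\varepsilon_1$ and $r_j=2^jr$, this proves (3.5) outside an event of probability $C(\log r)/r$.

Finally, the left side of (3.7) is at most $n_1p_1+\sum_{m<n_1}mQ_1(m)$, which has mean at most $Cn_1p_1$. So (3.7) holds outside an event of probability $Cr^{-1/4}$. □

**Lemma 10 (Main phase)** *Fix $n\ge n_1$ and write $\beta_j:=W_n^j/p_j$. With probability at least $1-h^{D+d+1}$, the following holds. Suppose that the last $bK$ samples have offset at most $\delta$, and that every sample with offset at most $h$ is among the last $9rK$. Then:*

*(a) Inequality (3.5) holds, $\beta_1\le Cr^{-2}$ and $\beta_0\le1+Cr^{-2}$.*

*(b) If every sample with offset at most $h$ is among the last $4K$, then $\beta_0\le Cr^{-1/2}$.*

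*(c) If $n>brK$ and the last $brK$ samples have offset at most $\delta$, then $\beta_0\ge1-r^{-2}$.*

*(d) $\displaystyle\int_V(|\xi_0|+|\xi_1|)(\omega_{k_n(v)})\,\min\{1,Z_n(v)/\ell\}\,d\mu(v)\le Cr^{-2}$.*

*Proof* Let $\zeta(v)$ be the distance from $v$ to the last $bK$ samples. We use three events.

- (E1) $\int_\Omega\zeta\,\mathbf 1_{\{\zeta>\delta\}}\,d\mu\le r^{-4d-2}h$.
- (E2) At most $5Kp_0$ of the last $4K$ samples lie in $L_0$, and at most $10rKp_1$ of the last $9rK$ lie in $L_1$.
- (E3) If $n>brK$, the islands of level $0$ missed by the last $brK$ samples have total mass at most $r^{-2}p_0$.

By Lemma 5(a), $\mathbb P(\zeta(v)>\rho)\le\exp(-c\sqrt r(\rho/h)^d)$ for $v\in\Omega$. The integral in (E1) thus has mean at most $Che^{-c\sqrt r}$, which is less than half the stated bound.

Put $\bar h:=h\log^2(1/h)$. A union bound over an $\bar h/2$-net of $\Omega$ shows that $\zeta\le\bar h$ on $\Omega$, except with probability $Ch^{-d}e^{-c\log^2(1/h)}$. After replacing $\zeta$ by $\min\{\zeta,\bar h\}$, altering one sample changes the integral by at most $C\bar h^{d+1}$. McDiarmid's inequality bounds the remaining failure probability by $\exp(-c_rh^{-d}\log^{-4d-4}(1/h))$.

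By Chernoff's bound, (E2) fails with probability at most $2\exp(-c_rh^{-d})$. The mass in (E3) has mean at most $p_0e^{-b\sqrt r}$, and one sample changes it by at most $\iota_0$. So (E3) fails with probability at most $\exp(-c_rh^{-d})$. For small $h$, these probabilities sum to at most $h^{D+d+1}$. We now assume (E1)–(E3).

Define the exceptional set

$$\mathcal B:=\{v\in\Omega:Z_n(v)>2\delta\}\cup\bigcup_{j=0}^J\{v\in L_j:Z_n(v)>h_j/4\}.$$

We have $Z_n\le\zeta+\delta$. On $\mathcal B$, this gives $\zeta>\delta$ and $Z_n\le2\zeta$.

For an island of level $j$, consider its *frame*, the bulk part of the concentric cube of side $2ah_j$. The frames are disjoint, and each has at least the mass of its island. If a point $v$ of the island lies in $\mathcal B$, then $\zeta(v)\ge h_j/5$. Every $v'$ in the frame then satisfies $\zeta(v')\ge\zeta(v)-h_j/10\ge\zeta(v)/2>\delta$, and so $Z_n(v)\le4\zeta(v')$. Since $p_1\ge cr^{-4d}$, (E1) gives

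$$\int_{\mathcal B}Z_n\,d\mu\le6r^{-4d-2}h\le Cr^{-2}hp_1,\qquad \mu(\mathcal B)\le Cr^{-2}p_1. \tag{3.10}$$

Let $R_j$ be the mass of the points $v$ served by a sample in a level-$j$ island that does not contain $v$. By the separation of the islands, every such $v$ lies in $\mathcal B$ and satisfies $Z_n(v)\ge ah_j/3$. Hence

$$\sum_{j=0}^Jh_jR_j\le Cr^{-2}hp_1,\qquad W_n^j\le p_j+R_j. \tag{3.11}$$

For $j\in\{0,1\}$, the points of $L_j\setminus\mathcal B$ are served by samples with offset at most $h$. Therefore

$$W_n^j\le R_j+\mu(\mathcal B)+\iota_j\,\#\{k\le n:\omega_k\in L_j,\ \|u_n-u_k\|\le h\}.$$

For $j=1$, (E2) bounds the last term by $20q_1r^{3/2}p_1\le Cr^{-2}p_1$. Together with (3.10) and (3.11), this proves (a). For $j=0$ and under the hypothesis of (b), the last term is at most $10r^{-1/2}p_0$. This proves (b).

Suppose that an island of level $0$ contains a sample with offset at most $\delta$. Then $Z_n\le2\delta<ah/3$ on the island, so it is served entirely by its own samples. Thus (E3) gives (c).

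For (d), note that $|\xi_0|+|\xi_1|\le Cr^{4d}$. By (3.10), the set $\mathcal B$ contributes at most $Cr^{-2}$. On $(\Omega\cup L_0\cup L_1)\setminus\mathcal B$ we have $Z_n/\ell\le r^{-4d-2}$. Each remaining point lies in an island of level $j\ge2$ and is served from its own cell, where $\xi_0=\xi_1=1$. These points have total mass at most $r^{-2}$. □

### 3.3 Complexity result

**Theorem 11 (Main theorem)** *Let $D\ge2$, $d\ge1$ and $\gamma\ge1$. There are $c,C>0$, depending only on these numbers, with the following property. For every $0<\varepsilon\le c$ and $\tau\ge C\varepsilon^d$, there is a problem satisfying Assumption 1 with*

$$F(u)=-\varepsilon u^{(D)}$$

*such that, with probability at least $9/10$ and simultaneously for all choices of step sizes $\tau_n\in[\tau,\gamma\tau]$,*

$$u_n^{(D)}=0\qquad\text{for all }n\le c\,\varepsilon^{-(D+d-1)}.$$

*These iterates maximize $F$, have distance $1$ from the set of minimizers, and satisfy $\chi(u_n)=F(u_n)-\min_UF=\varepsilon$.*

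*Proof* We use the problem of Definition 7, which is admissible by Lemma 8. Put

$$t:=\frac h{K\ell},\qquad t_n:=\frac{t\,\tau_n}\tau\in[t,\gamma t],\qquad N:=\Big\lfloor\frac{S-10}{2\gamma t}\Big\rfloor.$$

Then $t\to0$ as $\varepsilon\to0$, and $c_r\le Nh^{D+d-1}\le C_r$. For small $\varepsilon$, the event of Lemma 9 and the events of Lemma 10 for $n_1\le n\le N$ hold together with probability at least $9/10$. We work on their intersection.

The projection acts coordinatewise. As long as it leaves $x$ unchanged,

$$X_{n+1}-X_n=-t_n\sum_{k\le n}\alpha_k^n\big(\xi_0(\omega_k)\nabla H_0(X_k)+\xi_1(\omega_k)\nabla H_1(X_k)\big). \tag{3.12}$$

We will see that these updates stay in $\mathcal T'$, so the projection never changes $x$.

*Initial phase.* We show by induction that, up to time $n_1$, we have $y_n=0$ and the path $x_1,\dots,x_n$ has length at most $\delta/2$. Suppose this holds for some $n<n_1$. Lemma 9 and (3.6) give $y_{n+1}=0$. The points $X_1,\dots,X_n$ lie within $r^{-6}$ of $\Gamma(13/2)$, where $\nabla H_0=0$ and $\|\nabla H_1\|\le2/r$. By (3.7),

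$$\sum_{k\le n}\|x_{k+1}-x_k\|\le\frac{2\gamma h}{Kr}\sum_{k\le n}\Big(1+\frac{W_k^1}{p_1}\Big)\le8\gamma r^{-1/4}h\le\frac\delta2.$$

*Main phase.* Write $s_n=s(X_n)$ and $Y_n=Y(X_n)$. For $n_1\le n\le N$, we prove by induction that $y_n=0$, $X_n\in\mathcal T'$, $\|Y_n\|\le r^{-3/2}$, and that for $n_1\le k<n$,

$$\tfrac t2w(s_k)\le s_{k+1}-s_k\le2\gamma t\,w(s_k),\qquad \|X_{k+1}-X_k\|\le2\gamma t\,w(s_k). \tag{3.13}$$

This holds for $n=n_1$. Assume it up to some $n<N$, so that $6<s_n\le S-3$. We check the hypotheses of Lemma 10.

The last $bK$ samples have offset at most $\delta/2+2\gamma t\ell bK=\delta$.

Next, let sample $k$ have offset at most $h$. The ball of radius $2h/\ell$ around $X_n$ lies in $\mathcal T'$, and $\|\nabla s\|\le2$ on it. If $k\ge n_1$, then $s_n-s_k\le2h/\ell=2tK$, and (3.13) gives $n-k\le4rK$. If $k<n_1$, then sample $n_1$ has offset at most $2h$. In that case $s_n-s_{n_1}\le4h/\ell$ and $n-k\le8rK+n_1\le9rK$. Thus parts (a) and (d) of Lemma 10 apply, and in particular $y_{n+1}=0$.

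Suppose that $\psi_{\rm f}(s_n)\ne0$. Then $s_n\ge9$, so the case $k<n_1$ cannot occur. Moreover, $w=1$ on $[s_k,s_n]$, which gives $n-k\le4K$. Part (b) yields $\beta_0\le Cr^{-1/2}$.

Suppose that $\psi_{\rm s}(s_n)\ne0$. Then $s_n\ge13$. In $brK$ steps of the main phase, $s$ increases by at most $2\gamma brh/\ell<1$. Hence the last $brK$ iterates belong to the main phase and have $w(s_k)=1/r$. Their offsets are at most $2\gamma bh\le\delta$. Parts (a) and (c) yield $|1-\beta_0|\le Cr^{-2}$.

In all cases, therefore,

$$\tilde w_n:=\big(w-\beta_0\psi_{\rm f}-(1-\beta_0)\psi_{\rm s}\big)(s_n)=w(s_n)\big(1+O(r^{-1/2})\big).$$

By part (d), replacing every $X_k$ in the sum in (3.12) by $X_n$ changes that sum by $O(r^{-2})$. We also have $\sum_k\alpha_k^n\xi_j(\omega_k)=1-\beta_j$ and $\beta_1=O(r^{-2})$. With (3.3), we obtain

$$X_{n+1}-X_n=t_n\big(\tilde w_n\nabla s(X_n)-Y_n+e_n\big),\qquad \|e_n\|\le Cr^{-2}.$$

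Since $w\ge1/r$ and $\|Y_n\|\le r^{-3/2}$, this increment equals $t_nw(s_n)(\Gamma'(s_n)+O(r^{-1/2}))$. So $X_{n+1}\in\mathcal T'$, and Taylor's formula gives

$$s_{n+1}-s_n=t_nw(s_n)\big(1+O(r^{-1/2})+O(t)\big).$$

This proves (3.13) for $k=n$. Finally, $Y_n\perp\nabla s(X_n)$, so

$$\|Y_{n+1}\|^2\le\|Y_n+X_{n+1}-X_n\|^2\le(1-t_n)\|Y_n\|^2+t_n\big(\|e_n\|^2+4t_n\big)\le r^{-3}.$$

The induction is complete. Since $h\le C_r\varepsilon$ and $r$ depends only on $D,d,\gamma$, the theorem follows. □

The theorem covers every adaptive rule whose step sizes remain in $[\tau,\gamma\tau]$. Selecting the best iterate or averaging the iterates does not help, because they all lie on the same face of $U$.

**Corollary 12 (Step size threshold)** *Let $D\ge2$ and let $\varepsilon>0$ be small.*

*(a) If $\tau\le c\varepsilon^d$, then $N(\varepsilon,\tau)\le C/(\tau\varepsilon^2)$, where $c,C$ depend only on $d$.*

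*(b) If $C\varepsilon^d\le\tau\le1$, then*

$$c\,\varepsilon^{-(D+d-1)}\le N(\varepsilon,\tau)\le C\,\varepsilon^{-(D+d)},$$

*where $c,C$ depend only on $D$ and $d$.*

*Proof* Part (a) follows from (2.2), and the upper bound in (b) from (2.3). For the lower bound, apply Theorem 11 with $2\varepsilon$ and $\gamma=1$. □

For $D\ge4$, multiplying the step size by a constant thus raises the complexity from $O(\varepsilon^{-(d+2)})$ to $\Omega(\varepsilon^{-(D+d-1)})$. In particular, the term $\tau^{2/d}$ in (2.2) cannot be improved under Assumption 1.

The gap of one in the exponent arises because the coordinate $y$ is reserved for hiding the gradient. It closes for composite objectives

$$\tilde F(u)=\Psi(u,F(u)),$$

a special case of the setting of Grieshammer et al. (2024a). Here CSG uses the direction

$$\nabla_u\Psi(u_n,\hat F_n)+\partial_z\Psi(u_n,\hat F_n)\,\hat G_n,\qquad \hat F_n:=\sum_{k\le n}\alpha_k^nf(u_k,\omega_k).$$

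Consider the class in which $f$ satisfies Assumption 1 and is itself $1$-Lipschitz, $\|\nabla\Psi\|\le2$, and $\nabla\Psi$ is $1$-Lipschitz. Define $\tilde N(\varepsilon,\tau)$ for this class as in Definition 2, with $\tilde F$ in place of $F$.

**Theorem 13 (Composite objectives)** *Let $D\ge2$. There are $c,C>0$, depending only on $D$ and $d$, such that for $\varepsilon\le c$ and $C\varepsilon^d\le\tau\le c$,*

$$c\,\varepsilon^{-(D+d)}\le\tilde N(\varepsilon,\tau)\le C\,\varepsilon^{-(D+d)}.$$

*Proof* The gradient of $\tilde F$ is bounded and Lipschitz with absolute constants, and the search direction has error at most $Cz_n$. For $\tau\le c$, the proof of (2.3) therefore applies with different constants. This gives the upper bound.

For the lower bound, build the track in all $D$ coordinates, with $X=u/\ell$. Replace the last term of (3.4) by $\xi(v)$, so that $F\equiv0$. Take a smooth $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$, and put

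$$\Psi(u,z):=z+c_r\,\varepsilon\ell\,\varphi(z/\varepsilon)\big(\sin(2\pi X^{(1)})+\sin(2\pi X^{(2)})\big).$$

Since $\varepsilon\le\ell\le C_r\varepsilon$, this problem belongs to the class if $c_r$ is small and $\tau\ge C_rh^d$.

The first term of (3.4) then has modulus at most $h^2\le\varepsilon/2$. So (3.6) implies $\hat F_n\ge\varepsilon/2$, in which case the search direction is exactly $\hat G_n$. The induction in the proof of Theorem 11 therefore applies again. It now lasts for a number of steps of order $h^{-(D+d)}$, and the failure probability in Lemma 10 still permits the union bound.

Each of these $X_n$ lies within $1/5$ of a lattice edge. One of its first two entries is thus within $1/5$ of an integer, and $\|\nabla\tilde F(u_n)\|\ge c_r\varepsilon$. Since $u_n$ has distance at least $\ell/2$ from $\partial U$, the stationarity measure is also at least $c_r\varepsilon$. Rescaling $\varepsilon$ by a constant finishes the proof. □

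## 4 Structural optimization example

We now show that exponential dependence on $D$ requires neither nonconvexity nor a perforated parameter set. The notation of Section 3 is no longer used.

Consider a row of $D$ identical, uncoupled springs. A load of size $A$ acts at position $v\in V=(0,1)$ and is shared linearly between the two nearest springs. The design $u$ is a vector of counterforces. Up to a constant factor, the compliance is

$$f(u,v)=\tfrac\lambda2\|u-A\phi(v)\|^2, \tag{4.1}$$

where $\phi(v)\in\mathbb R^D$ collects the hat functions of the uniform grid with $D$ nodes on $[0,1]$. Its entries are nonnegative and sum to one, and at most two are nonzero.

We translate $U$ to $[-\frac12,\frac12]^D$ and start at $u_1=0$. The objective has Hessian $\lambda I$ and minimizer $u^*=A\int\phi\,dv$. The entries of $u^*$ equal $A/(D-1)$, except for the two end entries, which are half as large.

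We choose, in this order, a small $\alpha>0$, a large integer $\kappa$ and a large $\kappa'$. All three are absolute constants. For large $D$ and a constant step size $\tau$, put

$$K:=\lfloor D/\kappa'\rfloor,\qquad M:=\kappa K,\qquad T:=100M,$$

$$\eta:=\alpha K^{-3/2},\qquad A:=\eta T,\qquad \lambda:=\frac1{\tau T},\qquad R:=\frac T{5K^2}.$$

The supremum of $\|g\|$ and the Lipschitz constants of $g$ are $O(\tau^{-1}D^{-1/2})$. Assumption 1 therefore holds for $\tau\ge CD^{-1/2}$.

While the projection is inactive, CSG reads

$$u_{n+1}=\big(1-\tfrac1T\big)u_n+\eta\hat\phi_n+\tfrac1Te_n, \tag{4.2}$$

where $\hat\phi_n:=\sum_k\alpha_k^n\phi(\omega_k)$ and $e_n:=\sum_k\alpha_k^n(u_n-u_k)$. Let $N:=\lfloor e^{c_0D}\rfloor$, where $c_0>0$ is a small absolute constant chosen last.

**Lemma 14 (A priori bounds)** *There is a constant $C_1$, independent of $\alpha,\kappa,\kappa'$, such that with probability at least $0.95$ the following holds for all $n\le N$. The projection is inactive, and*

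$$\|u_n\|\le R,\qquad z_n\le C_1/\min\{n,K\},\qquad \|e_n\|\le C_1/K.$$

*Proof* Put $\bar n:=\min\{n,K\}$, and let $\zeta_n(v)$ be the distance from $v$ to the samples with index in $(n-K,n]$. We use three events.

- (i) $\int\zeta_n\,dv\le C_0/\bar n$ for all $n\le K^2$.
- (ii) Every point of $V$ is within $1/K$ of one of the first $K^2$ samples.
- (iii) $\int\min\{\zeta_n,2R\}\,dv\le2/K$ for $K^2<n\le N$.

For $k$ uniform samples, the mean distance is at most the sum of the squared spacings. This sum has the law of $\sum E_i^2/(\sum E_i)^2$, with $k+1$ independent standard exponential variables $E_i$. Sixth-moment bounds for the two sums show that it exceeds $12/k$ with probability $O(k^{-3})$. Since (i) is trivial for $\bar n\le C_0$, it fails with probability at most $0.01$ if $C_0$ and $K$ are large.

Event (ii) fails with probability at most $Ke^{-K}$. Each integral in (iii) has mean at most $1/K$, and one sample changes it by at most $16R^2=O(\kappa^2K^{-2})$. McDiarmid's inequality and a union bound show that (iii) fails with probability at most $0.01$ if $c_0$ is small.

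On these events, we prove by induction that $\|u_n\|\le R$ and that the samples with index in $(n-K,n]$ have offset at most $1/K$. Suppose this holds up to $n$. Then $Z_n\le1/K+\zeta_n$, and for $n>K^2$ also $Z_n\le1/K+2R$. This gives $z_n\le C_1/\bar n$. The bound on $e_n$ follows from $\|e_n\|\le z_n$ if $n\ge K$, and from the offsets otherwise.

The product $\phi(\omega_{k_n(v)})\cdot\phi(\omega_{k_n(v')})$ is at most one. It vanishes unless $|v-v'|\le Z_n(v)+Z_n(v')+2/(D-1)$. Integrating over $v$ and $v'$ gives

$$\|\hat\phi_n\|^2\le8z_n+\frac8{D-1}\le \frac{8(C_1+1)}{\bar n}.$$

Over any $K$ consecutive indices up to $n$, the norms of the forcing terms $\eta\hat\phi_i+e_i/T$ therefore sum to at most

$$\frac{2\alpha\sqrt{8(C_1+1)}}K+\frac{C_1}T\le\frac1{10K},$$

by the choice of $\alpha$ and $\kappa$. Summing (4.2) in blocks of length $K$ yields

$$\|u_{n+1}\|\le\frac1{10K}\cdot\frac1{1-(1-1/T)^K}\le R.$$

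Since $R<1/2$, the projection is inactive. The total movement in the last $K$ steps is at most $KR/T+1/(10K)\le1/K$, which closes the induction. □

Put $n_0:=\max\{1,n-2M+1\}$. Let $S_n$ be the set of springs loaded by at least one of $\omega_{n_0},\dots,\omega_n$, and define

$$\sigma_n(u):=\sum_{i\in S_n}u^{(i)}.$$

Since $S_n$ has at most $4M$ elements, $|\sigma_n(u)|\le2\sqrt M\|u\|$.

**Lemma 15 (New loads and old designs)** *With probability at least $0.95$, we have $|\sigma_n(u_j)|\le M\eta/100$ for all $n\le N$ and all $j\le n_0$ with $\|u_j\|\le R$.*

*Proof* The design $u_j$ is independent of $\omega_{n_0},\dots,\omega_n$, and we condition on it. Entries of modulus at most $\eta/1000$ contribute at most $M\eta/250$.

There are at most $(1000R/\eta)^2=(20000\kappa/\alpha)^2K$ larger entries. A sample loads any given spring with probability at most $2/(D-1)$. Put $\vartheta:=\frac12(\alpha/4000)^2$. If $\kappa'$ is large, the expected number of samples in the window that load a larger entry is at most $\vartheta K/2$. By Chernoff's bound, this number exceeds $\vartheta K$ with probability at most $e^{-\vartheta K/6}$.

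Otherwise, the larger entries contribute at most $\sqrt{2\vartheta K}\,R=M\eta/200$. A union bound over at most $N^2$ pairs $(j,n)$ completes the proof. □

**Theorem 16 (Exponential stagnation)** *There are absolute constants $c,C>0$ with the following property. For every $D\ge C$ and every constant step size $CD^{-1/2}\le\tau\le1$, problem (4.1) with the above choice of $\lambda$ and $A$ satisfies Assumption 1, up to the translation of $U$. With probability at least $9/10$,*

$$\|u_n-u^*\|\ge\tfrac12\|u_1-u^*\|\quad\text{and}\quad\chi(u_n)\ge cD^{-2}\qquad\text{for all }n\le e^{cD}.$$

*Proof* We work on the events of Lemmas 14 and 15. We may assume $\alpha\sqrt\kappa\ge10C_1$ and $D-1\ge500^2M$. Put $\rho:=\sqrt M\eta/5$, so that $\rho\ge2C_1/K$. We show by induction that, for $M<n\le N$,

$$\|u_n-u_j\|\ge\rho\quad\text{for all }j\le n-M,\qquad \|u_n-u^*\|\ge\rho. \tag{4.3}$$

Suppose this holds before time $n$. At a time $i<n$, samples with index at most $i-M$ exist only if $i>M$. They then have offset at least $\rho$, so their total weight is at most $z_i/\rho\le1/2$. Hence $\sigma_n(\hat\phi_i)\ge1/2$ for $n-M\le i<n$. For every $i$ we have $0\le\sigma_n(\hat\phi_i)\le1$.

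Put $m_i:=\sigma_n(u_i)$. By (4.2),

$$m_{i+1}=\big(1-\tfrac1T\big)m_i+\eta\,\sigma_n(\hat\phi_i)+\tfrac1T\sigma_n(e_i),\qquad \frac{|\sigma_n(e_i)|}T\le\frac{2\sqrt MC_1}{KT}\le\frac\eta{100}.$$

Lemma 15 gives $|m_{n_0}|\le M\eta/100$, and so $|m_i|\le3M\eta$ for $n_0\le i\le n$. Since $T=100M$, we obtain

$$m_{i+1}-m_i\ge\eta\big(\sigma_n(\hat\phi_i)-0.04\big)\qquad(n_0\le i<n).$$

Thus $m_n-m_j\ge0.42M\eta$ for $n_0\le j\le n-M$. For $j<n_0$, comparison with $m_{n_0}$ and Lemma 15 give $m_n-m_j\ge0.4M\eta$. Similarly, $m_n\ge0.41M\eta$, whereas $\sigma_n(u^*)\le4MA/(D-1)\le M\eta/100$. Dividing by $2\sqrt M$ proves (4.3).

We have $A/\sqrt D\le\|u^*\|\le A/\sqrt{D-1}$ and $\rho=A/(500\sqrt M)\ge\|u^*\|$. This proves the distance bound for $n>M$. For $n\le M$, the design $u_n$ has at most $2M$ nonzero entries, so

$$\|u_n-u^*\|^2\ge(D-2-2M)\frac{A^2}{(D-1)^2}\ge\tfrac14\|u^*\|^2.$$

Finally, $\lambda\le1$, so $u_n-\nabla F(u_n)$ lies on the segment between $u_n$ and $u^*$. Therefore $\chi(u_n)=\lambda\|u_n-u^*\|\ge\lambda A/(2\sqrt D)\ge c/(\tau D^2)$. □

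On the same problem, (2.2) shows that a step size equal to a small multiple of $D^{-2}$ brings the expected best value of $\chi$ below half of this level within $O(D^6)$ iterations.

## 5 Conclusion and outlook

The constant-step convergence theory of CSG cannot be strengthened to a worst-case rate that is independent of the number of design variables, even for linear objectives. Under Assumption 1, such a guarantee at accuracy $\varepsilon$ is available for step sizes up to order $\varepsilon^d$. Beyond that threshold, the method may have to sample the design space almost exhaustively. The spring example shows that exponential dependence on the mesh size also occurs in convex quadratic problems.

Three questions remain open. For plain integrals, we have located the exponent only between $D+d-1$ and $D+d$. For fixed $D$ and a fixed regular parameter set, we do not know the dependence on $\varepsilon$. Finally, our proofs do not cover the empirical and hybrid weights of Grieshammer et al. (2024a).
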